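# KERNEL-TYPE ESTIMATORS FOR THE EXTREME VALUE INDEX: AN ELEMENTARY PROOF OF THE LIMIT THEOREMS

Claude

*Autonomous unpublished manuscript*

Groeneboom, Lopuhaä and de Wolf proposed kernel-type estimators for an extreme value index of arbitrary sign, based on positive observations. They proved consistency on the whole domain of attraction. They also proved asymptotic normality, around a deterministic centering, when the tuning exponent exceeds $1/2$ and the quantile function satisfies a von Mises-type condition. We give short proofs of both theorems by writing the statistics involved as integrals of functions of binomial counts. The binomial variance, dominated convergence and Lindeberg's theorem then take the place of quantile process theory. The bandwidth $h$ need only satisfy $h\to0$ and $nh\to\infty$, so a logarithmic condition in the original normality theorem can be dropped. If the kernel has a continuous second derivative on $(0,1)$, the von Mises-type condition can be dropped too.

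*Key words and phrases.* Extreme value index, kernel estimator, log-spacings, asymptotic normality.

**1. Introduction.** Consider independent positive observations $X_1,\dots,X_n$ whose distribution function $F$ is attracted to the extreme value distribution with index $\gamma\in\mathbb R$, written $F\in\mathcal D(G_\gamma)$. For $\gamma>0$, the index can be estimated by the method of Hill (1975) or by its kernel version, due to Csörgő, Deheuvels and Mason (1985). The moment estimator of Dekkers, Einmahl and de Haan (1989) covers all real $\gamma$. Groeneboom, Lopuhaä and de Wolf (2003), referred to below as GLW, found a kernel-type estimator with the same range.

Their estimator is built from three weighted sums of log-spacings of the order statistics $X_{(1)}\le\dots\le X_{(n)}$. For a bandwidth $h$ and a function $w$, put

$$\hat T(w)=\sum_{i=1}^{n-1}w\Big(\frac{i}{nh}\Big)\big(\log X_{(n-i+1)}-\log X_{(n-i)}\big).$$

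Given a kernel $K$ on $[0,1]$ and an exponent $\alpha>0$, let

$$w_0(u)=uK(u),\qquad w_1(u)=u^\alpha K(u),\qquad w_2(u)=\frac{d}{du}\big[u^{\alpha+1}K(u)\big].$$

After a common factor $h^{\alpha-1}$ is cancelled from the ratio, the estimator (1.2) of GLW is

$$\hat\gamma^K_{n,h}=\hat T(w_0)-1+\frac{\hat T(w_2)}{\hat T(w_1)}.\tag{1.1}$$

The main results of GLW are its consistency (their Theorem 3.1) and its asymptotic normality (their Theorem 4.1).

The original proofs, which are the only ones we know for the whole range of $\gamma$, work with the empirical quantile function. Consistency is treated separately according to the sign of $\gamma$ and relies on the weighted Glivenko–Cantelli theorem of Mason (1982). For normality, the error is cut into four parts. These are controlled with the ratio bounds of Wellner (1978) and the weighted Brownian bridge approximation of Csörgő, Csörgő, Horváth and Mason (1986). The parts at the extreme end of the sample lead to the requirement $\log n=O((nh)^{\alpha-1/2})$.

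In that approach, the randomness sits inside the unknown quantile function. We move it inside the known function $w$, by writing $\hat T(w)$ as the integral of $w(Z_n(u))$ against a nonrandom measure, where $Z_n(u)$ is a rescaled binomial variable with mean $u$. The difference quotients of $w$ at $u$ have a bound that holds whatever value $Z_n(u)$ takes, including 0. We can therefore linearize at each fixed $u$ and integrate the expected error. No process has to be approximated, and the largest observations need no separate treatment.

Linearizing in the empirical distribution function is a classical device for $L$-statistics [see Boos (1979) and Serfling (1980), Chapter 8]. For kernel estimators of a positive index, the closest argument we know is that of Guesmia, Necir and Meraghni (2025), who deal with censored data. They use a similar integral representation, with a random threshold, and continue with a weighted Gaussian approximation. Beare and Kaji (2026) bound a linearization remainder for integrated quantiles by integrating binomial variances. What we add is that, through inequality (2.1) below, the binomial variance suffices for (1.1), for every $\gamma$ and although $w_1'$ and $w_2'$ may be unbounded at 0.

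Section 2 contains the representation. Consistency is proved in Section 3 and asymptotic normality in Section 4; these two sections are independent of each other. Section 5 is not needed for the theorems of GLW. It extends asymptotic normality to the whole domain of attraction when $K''$ is continuous on $(0,1)$.

**2. Rewriting the estimator.** Throughout, $F(0)=0$, $Q$ is the left-continuous quantile function of $F$, and $h=h_n<1/2$. We write

$$m=nh,\qquad \theta=-(\gamma\wedge0)\ge0,$$

and $C$ denotes a constant that may change from one occurrence to the next. The conditions on the kernel are those of GLW:

(CK1) $K\ge0$, and $K$ vanishes outside $[0,1)$;

(CK2) $K(1)=K'(1)=0$;

(CK3) $\int_0^1K(u)\,du=1$;

(CK4) $K$, $K'$ and $K''$ are bounded on $[0,1]$.

For $0<\beta<1$, call $w:[0,\infty)\to\mathbb R$ a *weight of order* $\beta$ if it is absolutely continuous, vanishes at 0 and on $[1,\infty)$, and satisfies $|w'(u)|\le Cu^{\beta-1}$ almost everywhere. The weights of a given order form a linear space. It contains $w_0$, $w_1$ and $w_2$ whenever $\beta<\alpha\wedge1$. Indeed, on $[0,1]$ each of them is $u$ or $u^\alpha$ times a Lipschitz function that vanishes at 1, namely $K$ or $(\alpha+1)K+uK'$.

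Since $|t^\beta-1|\le|t-1|$ for $t\ge0$, every weight of order $\beta$ satisfies

$$|w(z)-w(u)|\le C|z^\beta-u^\beta|\le Cu^{\beta-1}|z-u|\qquad\text{for all } z\ge0,\ u>0.\tag{2.1}$$

In particular, $|w(u)|\le Cu^\beta$, so that $I(w)=\int_0^1w(u)u^{\theta-1}\,du$ is finite. By (CK1), (CK3) and integration by parts with $w_2=(uw_1)'$,

$$I(w_1)>0,\qquad I(w_2)=(1-\theta)I(w_1).\tag{2.2}$$

We may assume that $X_i=Q(1-U_i)$, with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. Define a nonrandom measure $\mu_h$ and a random function $Z_n$ on $(0,1/h)$ by

$$\mu_h(u,v]=\log Q(1-hu)-\log Q(1-hv),\qquad Z_n(u)=\frac1m\sum_{i=1}^n\mathbb 1\{U_i<hu\}.$$

The variable $mZ_n(u)$ is binomial with parameters $n$ and $hu$, so

$$\mathbb EZ_n(u)=u,\qquad \mathbb E\big(Z_n(u)-u\big)^2\le u/m.\tag{2.3}$$

LEMMA 2.1. *With probability at least $1-2/m$, every weight $w$ satisfies*

$$\hat T(w)=\int_{(0,2]}w\big(Z_n(u)\big)\,\mu_h(du).$$

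PROOF. Since $X_{(n-i+1)}=Q(1-U_{(i)})$, the $i$th log-spacing is the $\mu_h$-measure of the interval $(U_{(i)}/h,\,U_{(i+1)}/h]$, on which $Z_n=i/m$. Outside these $n-1$ intervals, $Z_n$ equals 0 or $1/h$, and $w$ vanishes at both points. Hence $\hat T(w)$ is the integral of $w(Z_n)$ over $(0,1/h)$. If $Z_n(2)\ge1$, the integrand vanishes for $u>2$, because $Z_n$ is nondecreasing. By (2.3) and Chebyshev's inequality, $\mathbb P(Z_n(2)<1)\le2/m$. $\square$

From now on, $\mu_h$ is restricted to $(0,2]$.

**3. Consistency.** We use the standard quantile form of the domain of attraction condition [de Haan and Ferreira (2006), Theorem 1.1.6 and Lemma 1.2.9]. If $F\in\mathcal D(G_\gamma)$ and $F(0)=0$, there is a positive function $a$ such that, as $h\downarrow0$,

$$\frac{Q(1-hu)-Q(1-h)}{a(h)}\to\frac{u^{-\gamma}-1}{\gamma}\quad(u>0),\qquad b(h):=\frac{a(h)}{Q(1-h)}\to\gamma\vee0.\tag{3.1}$$

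For $\gamma=0$, the first limit is read as $-\log u$.

LEMMA 3.1. *Let $F\in\mathcal D(G_\gamma)$ and $p>0$. The measures $u^p\mu_h(du)/b(h)$ on $(0,2]$ are finite for small $h$, and they converge weakly to $u^{p+\theta-1}\,du$ as $h\downarrow0$.*

PROOF. By (3.1),

$$\frac1{b(h)}\log\frac{Q(1-hu)}{Q(1-h)}=\frac1{b(h)}\log\Big(1+b(h)\Big\{\frac{u^{-\gamma}-1}{\gamma}+o(1)\Big\}\Big).$$

This tends to $-\log u$ if $\gamma>0$ and to $(u^{-\gamma}-1)/\gamma$ if $\gamma\le0$. In both cases,

$$\frac{\mu_h(u,v]}{b(h)}\to\int_u^vx^{\theta-1}\,dx,\qquad0<u<v\le2,\tag{3.2}$$

which gives weak convergence on $(\delta,2]$ for every $\delta>0$.

To control the mass near 0, put $d(h)=\mu_h(1,2]$. Then $d(2^{-j}h)=\mu_h(2^{-j},2^{1-j}]$, and (3.2) gives $d(h/2)/d(h)\to2^{-\theta}\le1$. So $d(h/2)\le2^{p/2}d(h)$ for all small $h$. Iterating, we obtain

$$\int u^p\,\mu_h(du)\le\sum_{j\ge0}2^{(1-j)p}\,2^{jp/2}\,d(h)\le Cb(h).$$

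The same bound with $p/2$ in place of $p$ shows that $\int_{(0,\delta]}u^p\,\mu_h(du)\le C\delta^{p/2}b(h)$ for all small $h$. Now let $\delta\downarrow0$. $\square$

THEOREM 3.1 (Consistency). *Let $F\in\mathcal D(G_\gamma)$ with $\gamma\in\mathbb R$ and $F(0)=0$, let $K$ satisfy* (CK1)–(CK4)*, and let $\alpha>0$. If $h\to0$ and $nh\to\infty$, then $\hat\gamma^K_{n,h}\to\gamma$ in probability.*

PROOF. Let $w$ be a weight of order $\beta$. By (2.3),

$$\mathbb E|Z_n(u)-u|\le\min\big(2u,\sqrt{u/m}\big)\le2u(mu)^{-\beta/2}.$$

Hence, by (2.1) and Lemma 3.1,

$$\frac1{b(h)}\,\mathbb E\int\big|w(Z_n(u))-w(u)\big|\,\mu_h(du)\le\frac{Cm^{-\beta/2}}{b(h)}\int u^{\beta/2}\,\mu_h(du)\to0.$$

Lemma 3.1 also gives $\int w\,d\mu_h/b(h)\to I(w)$, since $u^{-\beta}w(u)$ is bounded and continuous. By Lemma 2.1, it follows that $\hat T(w)/b(h)\to I(w)$ in probability.

Now $b(h)\to\gamma\vee0$, and $I(w_0)=1$ when $\gamma>0$, so $\hat T(w_0)\to\gamma\vee0$. By (2.2), $\hat T(w_2)/\hat T(w_1)\to1-\theta$. The limit of (1.1) is therefore $(\gamma\vee0)-\theta=\gamma$. $\square$

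**4. Asymptotic normality.** As in GLW, suppose that

$$\phi(s)=-s\frac{d}{ds}\log Q(1-s)$$

exists for small $s>0$ and that, as $s\downarrow0$:

(CP1) $\phi(s)\to\gamma$, if $\gamma\ge0$;

(CP2) $s^\gamma\phi(s)\to-c\gamma$ for some $c>0$, if $\gamma<0$;

(CP3) $\phi(su)/\phi(s)\to1$ for every $u>0$, if $\gamma=0$.

For every $\gamma$, these conditions imply that $\phi$ is positive near 0, that $\phi(h)\to\gamma\vee0$, and that $\phi(hu)/\phi(h)\to u^\theta$ for all $u>0$. A positive measurable function with the last property obeys Potter's bound: for each $\varepsilon>0$,

$$\phi(hu)/\phi(h)\le2\max(u^{\theta-\varepsilon},u^{\theta+\varepsilon})$$

once $h$ and $hu$ are small enough [Bingham, Goldie and Teugels (1987), Theorem 1.5.6]. Since $\phi$ is bounded near 0, the mean value theorem shows that $\log Q(1-s)$ is locally Lipschitz for small $s>0$. Thus, for small $h$, the measure $\mu_h/\phi(h)$ has a density $f_h$ on $(0,2]$, with

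$$f_h(u)=\frac{\phi(hu)}{u\,\phi(h)}\to u^{\theta-1},\qquad f_h(u)\le Cu^{-1-\varepsilon}.\tag{4.1}$$

The centering used by GLW is

$$\gamma_h=T_h(w_0)-1+\frac{T_h(w_2)}{T_h(w_1)},\qquad\text{where }T_h(w)=\int_0^1\log Q(1-hu)\,dw(u).\tag{4.2}$$

For a weight $w$ of order $\beta$, we have $\int_0^1dw=0$. So Fubini's theorem gives

$$T_h(w)=\int_0^1\mu_h(u,1]\,w'(u)\,du=\int w\,d\mu_h\tag{4.3}$$

whenever $\int u^\beta\mu_h(du)<\infty$. This integral is finite by (4.1) with $\varepsilon<\beta$. Finally, define

$$\Delta_n(w)=\frac{\sqrt m}{\phi(h)}\big(\hat T(w)-T_h(w)\big),\qquad\tilde w(x)=\int_x^1u^{\theta-1}w'(u)\,du,$$

with $\tilde w(x)=0$ for $x\ge1$.

LEMMA 4.1. *Assume* (CP1)–(CP3)*, and let $w$ be a weight of order $\beta>1/2$. If $h\to0$ and $nh\to\infty$, then*

$$\frac{T_h(w)}{\phi(h)}\to I(w)\qquad\text{and}\qquad\Delta_n(w)\xrightarrow{\mathcal D}\mathcal N\Big(0,\int_0^1\tilde w(x)^2\,dx\Big).$$

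PROOF. Fix $0<\varepsilon<\beta-1/2$. The first assertion follows from (4.1), (4.3) and dominated convergence. For the second, put

$$\xi_n(u)=\sqrt m\,\big(Z_n(u)-u\big),\qquad D_n(u)=\frac{w(Z_n(u))-w(u)}{Z_n(u)-u},$$

with $D_n(u)=w'(u)$ when $Z_n(u)=u$. By Lemma 2.1 and (4.3), with probability tending to 1,

$$\Delta_n(w)=\int_0^2\xi_nD_nf_h\,du=\int_0^1\xi_n(u)w'(u)u^{\theta-1}\,du+\int_0^2\xi_n\eta_n\,du,\tag{4.4}$$

where $\eta_n(u)=D_n(u)f_h(u)-w'(u)u^{\theta-1}$.

Fix a point $u$ at which $w$ is differentiable. By (2.3), $Z_n(u)\to u$ in probability, and hence $\eta_n(u)\to0$ in probability. By (2.1) and (4.1), we also have the nonrandom bound $|\eta_n(u)|\le Cu^{\beta-2-\varepsilon}$. So $\mathbb E\eta_n(u)^2\to0$. Since $\mathbb E\xi_n(u)^2\le u$, the Cauchy–Schwarz inequality gives

$$\mathbb E\int_0^2|\xi_n\eta_n|\,du\le\int_0^2\sqrt{u\,\mathbb E\eta_n(u)^2}\;du\to0.$$

The convergence holds because the last integrand is dominated by the integrable function $Cu^{\beta-3/2-\varepsilon}$.

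By the definition of $Z_n$ and Fubini's theorem, the first term on the right-hand side of (4.4) equals $S_n(\tilde w)$, where

$$S_n(\psi)=\frac1{\sqrt m}\sum_{i=1}^n\big\{\psi(U_i/h)-\mathbb E\psi(U_i/h)\big\}.\tag{4.5}$$

The function $\tilde w$ is square integrable, because $|\tilde w(x)|\le Cx^{\beta-1}$. The independent variables $Y_i=\tilde w(U_i/h)/\sqrt m$ therefore satisfy

$$\sum_{i=1}^n\operatorname{Var}Y_i=\int_0^1\tilde w^2\,dx-h\Big(\int_0^1\tilde w\,dx\Big)^2\to\int_0^1\tilde w^2\,dx$$

and, for every $\delta>0$,

$$\sum_{i=1}^n\mathbb E\,Y_i^2\,\mathbb 1\{|Y_i|>\delta\}=\int_0^1\tilde w^2\,\mathbb 1\{|\tilde w|>\delta\sqrt m\}\,dx\to0.$$

These are the two hypotheses of the Lindeberg–Feller theorem for $\sum_i(Y_i-\mathbb EY_i)$ [van der Vaart (1998), Proposition 2.27], and the lemma follows. $\square$

THEOREM 4.1 (Asymptotic normality). *Let $F(0)=0$, assume* (CP1)–(CP3) *and* (CK1)–(CK4)*, and let $\alpha>1/2$. If $h\to0$ and $nh\to\infty$, then, with $\gamma_h$ given by* (4.2)*,*

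$$\sqrt{nh}\,\big(\hat\gamma^K_{n,h}-\gamma_h\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_K^2),\qquad\sigma_K^2=\int_0^1\big(a_0\tilde K+a_1\tilde K^{(2)}-a_2\tilde K^{(1)}\big)^2\,du.$$

*Here*

$$\tilde K(u)=\int_u^1x^{-1}\,d\big(xK(x)\big),\qquad\tilde K^{(i)}(u)=\int_u^1x^{-1-(\gamma\wedge0)}\,dw_i(x),\quad i=1,2,$$

*and*

$$a_0=\gamma\vee0,\qquad a_1=1\Big/\int_0^1x^{-1-(\gamma\wedge0)}w_1(x)\,dx,\qquad a_2=\big(1+(\gamma\wedge0)\big)a_1.$$

PROOF. Choose $1/2<\beta<\alpha\wedge1$. By Lemma 4.1 and (2.2), we have $\Delta_n(w_j)=O_P(1)$ for $j=0,1,2$, and

$$\frac{T_h(w_2)}{T_h(w_1)}\to1-\theta=\frac{a_2}{a_1},\qquad\frac{\hat T(w_1)}{\phi(h)}=\frac{T_h(w_1)}{\phi(h)}+\frac{\Delta_n(w_1)}{\sqrt m}\xrightarrow{\mathcal P}\frac1{a_1}>0.$$

Subtract (4.2) from (1.1). Since $\phi(h)\to a_0$ and $\Delta_n$ is linear, we get

$$\begin{aligned}\sqrt m\,\big(\hat\gamma^K_{n,h}-\gamma_h\big)&=\phi(h)\Delta_n(w_0)+\frac{\phi(h)}{\hat T(w_1)}\Big\{\Delta_n(w_2)-\frac{T_h(w_2)}{T_h(w_1)}\Delta_n(w_1)\Big\}\\&=\Delta_n(a_0w_0+a_1w_2-a_2w_1)+o_P(1).\end{aligned}$$

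Now apply Lemma 4.1 to the weight $a_0w_0+a_1w_2-a_2w_1$. The limiting variance is $\sigma_K^2$, because $\tilde w_i=\tilde K^{(i)}$ for $i=1,2$, and $a_0\tilde w_0=a_0\tilde K$ (either $a_0=0$ or $\theta=0$). $\square$

REMARK 4.1. The functions $w_1$ and $w_2$ are called $K^{(1)}$ and $K^{(2)}$ by GLW, so the centering and the variance above are exactly theirs. Their bandwidth condition $(nh)^{-\alpha}\log n=O((nh)^{-1/2})$ implies $nh\to\infty$. Hence Theorem 4.1 contains their theorem. For the value $\alpha=0.6$ used in their simulations, that condition requires $nh$ to be at least of order $(\log n)^{10}$.

**5. Dispensing with differentiability.** For ordinary $L$-statistics, smoothness of the weights can replace smoothness of the distribution [Shorack (1972) and Stigler (1974)]. For least squares estimators of a positive index, Csörgő and Viharos (1997) proved asymptotic normality, after suitable centering, over the whole domain of attraction. A small change in the proof of Lemma 4.1 gives a result of this kind for (1.1). It covers the biweight, triweight and quadweight kernels.

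THEOREM 5.1. *Let $F\in\mathcal D(G_\gamma)$ with $\gamma\in\mathbb R$ and $F(0)=0$. Let $K$ satisfy* (CK1)–(CK4)*, with $K''$ continuous on $(0,1)$, and let $\alpha>1/2$. If $h\to0$ and $nh\to\infty$, then the conclusion of Theorem* 4.1 *holds.*

PROOF. The proof of Theorem 4.1 used (CP1)–(CP3) only through Lemma 4.1 and the limit $\phi(h)\to\gamma\vee0$. So it suffices to prove that lemma with $\phi$ replaced by the function $b$ of (3.1), for weights $w$ of order $\beta>1/2$ with $w'$ continuous on $(0,1)$. Put $w'(1)=0$ and $\nu_h=\mu_h/b(h)$. By Lemma 3.1, (4.3) remains valid and $T_h(w)/b(h)\to I(w)$. In place of (4.4) we have, with probability tending to 1,

$$\Delta_n(w)=S_n(\psi_h)+\int\xi_n\,(D_n-w')\,d\nu_h,\qquad\psi_h(x)=\int_{(x,1)}w'\,d\nu_h.$$

Let $r_n(u)=u^{1-\beta}\{\mathbb E(D_n(u)-w'(u))^2\}^{1/2}$. By (2.1), $r_n\le C$. Moreover, $r_n\to0$ uniformly on $J_\delta=[\delta,1-\delta]\cup[1+\delta,2]$ for each small $\delta>0$, by (2.3) and the uniform continuity of $w'$ near $J_\delta$. Hence, by the Cauchy–Schwarz inequality and Lemma 3.1,

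$$\begin{aligned}\limsup_n\,\mathbb E\int|\xi_n(D_n-w')|\,d\nu_h&\le\limsup_n\int r_n(u)\,u^{\beta-1/2}\,\nu_h(du)\\&\le C\int_{(0,2]\setminus J_\delta}u^{\beta+\theta-3/2}\,du.\end{aligned}$$

The last integral tends to 0 as $\delta\downarrow0$, so $\Delta_n(w)=S_n(\psi_h)+o_P(1)$.

Lemma 3.1 also gives $\psi_h(x)\to\tilde w(x)$ for each $x\in(0,1)$ and, for $0<\varepsilon<\beta-1/2$, the square integrable bound

$$|\psi_h(x)|\le Cx^{\beta-1-\varepsilon}\int u^\varepsilon\,\nu_h(du)\le Cx^{\beta-1-\varepsilon}.$$

By (4.5) and dominated convergence,

$$\mathbb E\big(S_n(\psi_h)-S_n(\tilde w)\big)^2\le\int_0^1(\psi_h-\tilde w)^2\,dx\to0.$$

Thus $\Delta_n(w)=S_n(\tilde w)+o_P(1)$, and the limit law of $S_n(\tilde w)$ was found in the proof of Lemma 4.1. $\square$
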